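# Does Gradient Flow Learn to Copy and Average Teacher Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student network with $n$ erf neurons cannot represent a teacher with $k>n$ orthonormal neurons. Şimşek, Bendjeddou, Gerstner and Brea observed in simulations that gradient flow often ends at a compromise in which $n-1$ neurons each copy a teacher neuron and one neuron averages the rest. We prove this in high input dimension. Both layers follow plain gradient flow on the square loss. They start from Gaussian weights whose scale is drawn separately for each neuron, with an arbitrarily small spread. For every $\gamma<1$, all large $k$ and all $n\le\gamma k$, the flow converges to an $(n-1)$-copy-$1$-average point with probability tending to one as the input dimension grows. We also determine the route. The neuron with the smallest scale becomes the averaging neuron. The others become copies one at a time, after plateaus whose lengths are explicit powers of the dimension. The final loss is below that of every student of width $n-1$.

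## 1 Introduction

A network that is too narrow for its target must decide what to spend its neurons on. Şimşek et al. [1] posed this problem for an erf student with $n$ neurons and a teacher with $k>n$ orthonormal neurons. They constructed a family of "copy-average" critical points and showed that its best member has $n-1$ copies and one averaging neuron. In their simulations, gradient flow always reached this point when $n/k$ was below about $0.46$. They left the analysis of the dynamics open, even for $n=2$.

The dynamics are hard for two reasons. The linear part of the teacher pulls all student neurons in the same direction, so the neurons do not decouple. Moreover, there is no spare neuron: exactly one must average, and no two may select the same teacher neuron. Our contributions are:

- We prove convergence from random initialization to an $(n-1)$-copy-$1$-average point at every width ratio below one (Theorem 5.1). There is no layer-wise training, separation of learning rates, projection or restart.
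- We show that a single trajectory visits the best copy-average networks of widths $1,2,\dots,n$ in turn, and we compute the exponent of every plateau.
- We prove that consecutive copy-average points are joined by gradient flow orbits (Proposition 4.3). We also determine how each transition moves the neurons that have not yet learned (Proposition 4.4). This is what prevents collisions.

Our setting differs from the simulations of [1] in two ways. The dimension tends to infinity at fixed $n$ and $k$, and the initial scales of the neurons are not exactly equal. We do not treat equal scales or $d=k+1$.

### 1.1 Related Work

Saad and Solla [2] derived order-parameter equations for erf networks and studied their plateaus through fixed-point analysis and numerical integration. Goldt et al. [3] justified such equations on bounded time intervals. Zhou et al. [4] describe extensive widths under a closure assumption. These works do not prove where a randomly initialized trajectory ends.

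Rigorous analyses are available for one ReLU teacher neuron [5], for two ReLU neurons [6], and for over-parameterized students under a modified flow [7]. Closest to our result are Şimşek et al. [8] and Ren et al. [9], who treat many orthonormal teacher neurons. The former use the correlation loss. The latter use the square loss and allow narrow students, but need an even activation without linear or quadratic Hermite terms, and their guarantee leaves most neurons unused. Both exclude the linear term, which is the cause of averaging.

Saddle-to-saddle dynamics are studied in [10, 11, 12]. The picture of dormant neurons that align with a residual and then become active appears in [13, 14]. Wang [15] shows that initial scales can decide which ReLU neuron learns a feature. We use these ideas, together with balancedness quantities like those of [16] and a Melnikov-type integral [17].

## 2 Setup

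**Networks and loss:** Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$, and let the teacher's incoming vectors be $e_1,\dots,e_k\in\mathbb R^d$. For $\theta=(w_i,a_i)_{i\le n}$ we study $\dot\theta=-\nabla L(\theta)$, where
$$L(\theta)=\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^na_i\sigma(w_i\cdot\mathbf x)-\sum_{j=1}^k\sigma(e_j\cdot\mathbf x)\Big)^2\Big].$$

**Copy-average points:** For $J\subset[k]$ write $\ell=|J|$, $\mathbf 1_J=\sum_{j\in J}e_j$ and $\mathbf 1=\mathbf 1_{[k]}$. The network $\mathrm{CA}(J)$ has a copy $(w,a)=(e_j,1)$ for each $j\notin J$, and the averaging neuron $(\mathbf 1_J/\sqrt{\ell(2\ell-1)},\ell)$. It has $i=k-\ell+1$ neurons. Up to reordering and sign flips of neurons, we call it an $(i-1)$-C-$1$-A point. By [1, Theorem 4.2 and Section 5] it is critical, with loss
$$L_i=\frac2\pi\Big(\ell\arcsin\frac12-\ell^2\arcsin\frac1{2\ell}\Big).\tag{1}$$
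The zero function has loss $L_0=k/3$.

**Initialization:** Fix $r_0\in(0,1)$ and any atomless law on $[r_0,1]$, for example the uniform law on $[0.99,1]$. Draw scales $r_i$ independently from it. Given the scales, draw $(w_i,a_i)\sim\mathcal N(0,r_i^2I_{d+1}/d)$ independently. We label the neurons so that $r_1<\dots<r_n$.

## 3 Foundations & Reformulation of the Flow

Put $\tau=1/\sqrt2$, $\psi=\arcsin$ and $\phi(t)=\psi(t)-t$. We describe a neuron by $(a,z)$, where $z=w/\sqrt{1+|w|^2}$, and write $q=|z|^2$. Then [2]
$$\mathbb E[\sigma(w\cdot\mathbf x)\sigma(w'\cdot\mathbf x)]=\tfrac2\pi\psi(z\cdot z').$$
The correlation of a test neuron with the residual is therefore proportional to
$$R(z)=\lambda\cdot z+N(z),\qquad\lambda=\tau\mathbf 1-\sum_ia_iz_i,\qquad N(z)=\sum_j\phi(\tau e_j\cdot z)-\sum_ia_i\phi(z_i\cdot z).\tag{2}$$
After rescaling time by $4/\pi$, gradient flow reads
$$\dot a_i=R(z_i),\qquad\dot z_i=a_iH(z_i)\nabla R(z_i),\qquad H(z)=(1-q)(I-zz^\top)^2.\tag{3}$$
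In particular,
$$\dot q_i=2a_i(1-q_i)^3z_i\cdot\nabla R(z_i),\qquad\dot z_i=a_i(1-q_i)\nabla R(z_i)-\frac{(2-q_i)\dot q_i}{2(1-q_i)^2}z_i.\tag{4}$$

At $\mathrm{CA}(J)$ the copies are $(1,\tau e_j)$, the averaging neuron is $(\ell,\tau\mathbf 1_J/\ell)$, and $\lambda=0$. Let $Z$ collect the coordinates of $z$ in $J$, let $\bar Z$ be their mean, and put $Y=Z-\bar Z\mathbf 1_J$. The residual at $\mathrm{CA}(J)$ satisfies
$$R_J(z)=\sum_{j\in J}\phi(\tau Z_j)-\ell\phi(\tau\bar Z),\qquad|R_J|\le C|Z||Y|^2,\qquad|\nabla R_J|\le C|Z||Y|.\tag{5}$$
Thus the averaging neuron removes the linear term exactly and leaves a cubic signal.

We call a neuron *dormant* if it equals $(0,\rho\omega)$ for a unit vector $\omega$ orthogonal to the teacher and to all other neurons. Put $\rho_i=r_i/\sqrt{1+r_i^2}$ for $0\le i\le n$. In high dimension, neuron $i$ starts close to a dormant neuron with $\rho=\rho_i$.

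## 4 Transitions Between Copy-Average Critical Points

Fix $\gamma<1$. In this section $k$ is large, all sets $J$ have at least $(1-\gamma)k$ elements, and $\rho,\hat\rho\in[\rho_0,\tau]$. Constants depend only on $\gamma$ and $r_0$. The proofs are in Appendices B and C.

**Proposition 4.1.** *The Hessian of the loss at $\mathrm{CA}(J)$ is positive definite.*

**Definition 4.2.** Add an extra neuron $(a,z)$ to the neurons of $\mathrm{CA}(J)$. Fix $j\in J$ and a unit vector $\omega$ orthogonal to the teacher, and decompose $z=xe_j+p\omega+z^\perp$ orthogonally. An *escape orbit* is a solution of (3) on $\mathbb R$ with two properties:

- As $t\to-\infty$, the extra neuron tends to $(0,\rho\omega)$ and the others tend to $\mathrm{CA}(J)$.
- For all sufficiently negative $t$, we have $a>0$, $\dot x>0$ and $|z^\perp|\le x/k$.

**Proposition 4.3.** *Every escape orbit converges exponentially to $\mathrm{CA}(J\setminus\{j\})$. It lies in the span of the teacher and $\omega$, and $\int_{\mathbb R}|\lambda|^2dt\le Ck^{-2}$.*

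Next consider a dormant neuron $(0,\hat\rho\hat\omega)$ alongside a trajectory of other neurons. Perturb it to $(\beta,\hat\rho\hat\omega+\xi)$ with $\xi\perp\hat\omega$, and give each other neuron a component $\eta_i$ along $\hat\omega$. With $\hat\lambda=-\hat\rho\beta-\sum_ia_i\eta_i$, the linearized flow is
$$\begin{aligned}
\dot\beta&=\lambda\cdot\xi+\hat\rho\hat\lambda-\phi(\hat\rho^2)\beta,\qquad\dot\xi=(1-\hat\rho^2)\beta\lambda,\\
\dot\eta_i&=a_i(1-q_i)\Big(\hat\lambda-\sum_{i'}\phi'(z_i\cdot z_{i'})a_{i'}\eta_{i'}\Big)-\frac{(2-q_i)\dot q_i}{2(1-q_i)^2}\eta_i.
\end{aligned}\tag{6}$$
Along an escape orbit, the components of $\xi$ orthogonal to the teacher and to $\omega$ are constant and have no effect.

**Proposition 4.4.** *Take a solution of (6) along an escape orbit such that $(\beta,\eta)\to0$ and $\xi\to\xi_-$ as $t\to-\infty$, with $\xi_-$ in the span of the teacher.*

*(i) We have $\sup_t|\xi-\xi_-|\le Ck^{-2}|\xi_-|$. As $t\to+\infty$, $\xi$ converges and $(\beta,\eta)\to0$.*

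*(ii) Suppose that $J=[k]$, that $\xi_-=\mathbf 1$, and that the orbit is invariant under permutations of $J\setminus\{j\}$. Let $D=e_{j'}-e_{j''}$ for distinct $j',j''\ne j$. Take a solution of the linearized flow for the components along $D$. Assume that, as $t\to-\infty$, the component $y$ of the extra neuron is non-zero and that of the averaging neuron is $o(y)$. If $\lambda_D$ is the resulting perturbation of $\lambda\cdot D$, then*
$$\int_{\mathbb R}\beta\,\lambda_D\,dt\ne0 .$$

## 5 Convergence of Under-parameterized Networks

Let $\mu_i$ be the positive root of $\mu^2+\psi(\rho_i^2)\mu=(1-\rho_i^2)k/2$. It decreases strictly with $\rho_i$. Hence $\kappa_i=1-\mu_i/\mu_1$ satisfies $0=\kappa_1<\dots<\kappa_n<1$.

Let $\alpha_\ell$ solve $\ell\sqrt\alpha+(\ell-1)\alpha=1$, and put $\vartheta_\ell=2\alpha_\ell/(1-\alpha_\ell)$. Then $\alpha_\ell<\ell^{-2}$, and $\vartheta_\ell$ decreases with $\ell$. Define
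$$s_2=1+\kappa_2,\qquad s_i=\kappa_i+\min\{1,\ \kappa_i+(1+\vartheta_k)\kappa_2\}\quad(i\ge3).$$
Fix $\varepsilon_0>0$ smaller than all gaps $L_{i-1}-L_i$. Let $T_i$ be the first time at which $L\le L_i+\varepsilon_0$.

**Theorem 5.1.** *For every $\gamma<1$ there is $k_0=k_0(\gamma,r_0)$ such that the following holds for all $k\ge k_0$ and $n\le\gamma k$, as $d\to\infty$.*

*(i) With probability tending to one, gradient flow converges to an $(n-1)$-C-$1$-A point in which neuron $1$ is the averaging neuron.*

*(ii) For $i=1,\dots,n$ in turn, the trajectory passes within $o(1)$ of a point where neurons $1,\dots,i$ form an $(i-1)$-C-$1$-A point and the others are dormant.*

*(iii) $T_1=O(\log d)$, and $T_i-T_{i-1}=d^{s_i+o(1)}$ for $i\ge2$. In particular $T_n=o(d^2)$.*

*The asymptotics in (ii) and (iii) hold in probability.*

*Proof Sketch.* The overlap of neuron $i$ with $\mathbf 1$ first grows like $d^{-1/2}e^{\mu_it}$. Neuron $1$ therefore reaches the one-neuron optimum while the other overlaps are of order $m_i=d^{-\kappa_i/2}$. By (5), a waiting neuron whose teacher coordinates have mean $m$ and spread $h\ll m$ then needs time $(mh)^{-2}$ to escape. The first one to do so follows an escape orbit and becomes a copy.

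It remains to keep the escape times apart. Proposition 4.4(i) shows that the means keep their orders of magnitude. The spreads need not, because the first copying transition transfers asymmetry to every waiting neuron. Proposition 4.4(ii) gives the exact order of this transfer, and later transfers are negligible. Hence the neurons escape in the order of their scales. Appendix D gives the full proof. *End of Proof Sketch.*

**Corollary 5.2.** *The limit in Theorem 5.1 has smaller loss than every student of width $n-1$. Its loss is within a factor $1+1/(k-n)$ of the infimum at width $n$.*

*Proof.* Write $\psi(t)=\sum_p\psi_pt^p$ with $\psi_p\ge0$. Then
$$L=\frac2\pi\sum_p\psi_p\Big\|\sum_ia_iz_i^{\otimes p}-\tau^p\sum_je_j^{\otimes p}\Big\|^2 .$$
For $p\ge3$, flatten both tensors into matrices. The first has rank at most $n$, and the second has $k$ singular values $\tau^p$. The Eckart–Young theorem gives $L\ge\frac2\pi(k-n)\phi(\frac12)$ at any width $n$. By (1), $L_n<\frac2\pi(k-n+1)\phi(\frac12)$. ∎

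## 6 Conclusion & Future Directions

In high dimension, gradient flow builds the copy-average network one neuron at a time, and any continuous spread in the initial scales is enough to assign the roles. In this regime there is no threshold in $n/k$ below one. This includes ratios at which [1] numerically found perturbed-copy points of lower loss.

Our proof gives no rate in $d$, and we expect the required dimension to grow quickly with $k$. With exactly equal scales, all neurons leave the initial saddle together, and a different argument is needed. The regime $k-n=o(k)$ also remains open, as do activation functions for which the averaging neuron does not remove the linear term exactly.

## A The One-Neuron Network

**Lemma A.1.** *Let $K\in\{\psi,\phi\}$, $a^*>0$ and $0<|z^*|<1$. Let one neuron follow (3) with $R(z')=a^*K(z^*\cdot z')-aK(z\cdot z')$. Put $\hat q=z^*\cdot z$ and $E=\frac12a^2K(q)-aa^*K(\hat q)$. If $a>0$ and $E<0$ at some time, then $(a,z)\to(a^*,z^*)$. The Hessian of $E$ at this point is positive definite.*

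*Proof.* Since $E$ decreases, $a$ is bounded below, $\hat q>0$, and $aK(q)<2a^*K(\hat q)$. The function $\chi(t)=K(t)/(tK'(t))$ is strictly decreasing, because $K$ has non-negative Taylor coefficients and is not a monomial. By (4),
$$W=a^2-\int_0^q\frac{\chi(t)\,dt}{(1-t)^3}\quad\text{satisfies}\quad\dot W=2aa^*K(\hat q)\Big(1-\frac{\chi(q)}{\chi(\hat q)}\Big).\tag{7}$$
So $W$ increases only where $q>\hat q$, and there $a<2a^*$. Thus $W$ is bounded above. Where $q\le\hat q$ we have $q\le|z^*|^2$, so $a$ is bounded at all times. Also $\dot q<0$ near $q=1$, because $K'(q)\to\infty$.

The orbit is therefore precompact, and its limit points are critical with $E<0$. At such a point $z$ is parallel to $z^*$, and (7) gives $q=\hat q$. Hence $(a,z)=(a^*,z^*)$.

The Hessian there is the Gram matrix of the derivative of $(a,z)\mapsto(\sqrt{K_p}\,az^{\otimes p})_p$, where $K_p$ are the Taylor coefficients. The degrees $p=3,5$ already make this derivative injective. ∎

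**Lemma A.2.** *Take $K=\phi$ and $(a^*,z^*)=(1,\tau e_j)$. Consider a solution on $\mathbb R$ with $z=xe_j+p\omega$ and $a,x,p>0$. Assume that $(x,p)\to(0,\rho)$ and $a\asymp x^3$ as $t\to-\infty$. Put $X=ax$, $P=ap$, and*
$$\begin{aligned}
\Lambda_1&=-\dot X-g_1X,&g_1&=\frac38-\frac{\tau a(2q-x^2)}{4x}-\frac12(\tau x-aq)^2,\\
\Lambda_2&=-\dot P+g_2P,&g_2&=\frac18+\frac12(\tau x-aq)^2.
\end{aligned}$$
*Then $a^2<5/2$ at all times. Moreover, let $0<\phi_0\le\phi(1/2)$, and let $\beta$ solve $\dot\beta=\Lambda_1-\phi_0\beta$ with $\beta(-\infty)=0$. Then $\int_{\mathbb R}\beta\Lambda_2\,dt<0$.*

*Proof.* By (4), $p\dot x-x\dot p=a(1-q)\tau\phi'(\tau x)p>0$. So $x/\sqrt q$ increases.

We claim that $s=aq/(\tau x)$ stays below $7/5$. It tends to $0$ at $-\infty$. Up to a first time with $s=7/5$, we have $a\le7/5$ wherever $q\ge\tau x$. Hence $W\le49/25$ by (7). Where $q<\tau x$, both numbers are below $1/2$, and $\chi\le1/3$ bounds the integral in (7) by $1/2$. Therefore $a^2\le49/25+1/2$.

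At that first time, $\nu=\tau x/q=5a/7$ satisfies $\nu^2\le123/98$, so $\nu^{5/2}<7/5$. Since $t\phi''(t)\le\frac52\phi'(t)$ on $[0,\frac12]$, we obtain $\phi'(\nu t)<\frac75\phi'(t)$ for $0<t\le q$. Consequently
$$z\cdot\nabla R(z)=\tau x\big(\phi'(\nu q)-\tfrac75\phi'(q)\big)<0,\qquad R(z)=\nu\int_0^q\big(\phi'(\nu t)-\tfrac75\phi'(t)\big)dt<0 .$$
So $a$, $q$ and $\sqrt q/x$ are all decreasing, and $\dot s<0$. This contradiction proves the claim and the bound on $a$.

Since $q\le1$,
$$g_1\ge\frac38-\frac s4+x^2\Big(\frac s8-\frac{(1-s)^2}4\Big).$$
For $\frac12\le s\le\frac75$ the bracket is non-negative, so $g_1\ge\frac1{40}$. For $s\le\frac12$ we get $g_1\ge\frac38-\frac s4-\frac{(1-s)^2}4\ge\frac18$. As $\phi(\frac12)=\frac\pi6-\frac12<\frac1{40}$, we have $g_1>\phi_0$.

Put $B=-\beta$. Then $\frac d{dt}(B-X)+\phi_0(B-X)=(g_1-\phi_0)X>0$, so $B\ge X>0$. Near $-\infty$ we have $\dot x\asymp x^5$ and $B,P=O(x^3)$. Near $+\infty$, $P$ decays exponentially by Lemma A.1. We may therefore integrate by parts:
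$$\int B\Lambda_2=\int P\big(\dot X+g_1X+(g_2-\phi_0)B\big)>\int P\dot X=\frac12\int a^2(p\dot x-x\dot p)>0.\qquad∎$$

## B Stability of Copy-Average Points

In Appendices B and C, $o(1)$ refers to $k\to\infty$. Derivatives of norms and maxima are upper right derivatives.

Consider neurons near $\mathrm{CA}(J)$, possibly with one extra neuron $(a,z)$. Write $(A,\zeta)$ for the averaging neuron, and put
$$v=A\zeta,\qquad u=v-\tau\mathbf 1_J,\qquad b=A-\ell,\qquad\iota=|a|+\big|\tfrac d{dt}(az)\big|.$$
Let $\Delta_j$ be the weight-space distance of the copy $(a_j,z_j)$ from teacher neuron $j$, and let $\Delta=\sum_j\Delta_j$. We work in the region
$$|\lambda|\le1,\quad\Delta\le k^{-1/2},\quad|b|\le\sqrt k,\quad|a|\le2,\quad|z\cdot\mathbf 1_J|\le2,\quad\sum_{j\in[k]\setminus J}(z\cdot e_j)^2\le\frac1k.\tag{8}$$
The definition of $\lambda$ gives
$$|u|\le|\lambda|+|a|+C\Delta,\qquad|u\cdot\mathbf 1_J|\le2|a|+C\sqrt k(|\lambda|+\Delta).$$
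Let $2\ell\tilde b$ be the deviation of $A^2-\frac12(1-|\zeta|^2)^{-2}$ from its value at $\mathrm{CA}(J)$. Then $\tilde b=(1+o(1))b+O(|u|/k^2)$.

**Lemma B.1.** *There is a function $S\asymp k^2|\lambda|+k\Delta+|\tilde b|$ such that, in the region (8), $\dot S\le-ck^{-3}S$ whenever $S\ge C\iota$. If there is no extra neuron and the flow starts in (8) with $S=O(1)$, then it converges exponentially to $\mathrm{CA}(J)$ and $\int_0^\infty|\lambda|^2dt\le Ck^{-2}$.*

*Proof.* For a copy, $|z_j\cdot\zeta|\le C(|u_j|/k+\Delta_j/\sqrt k)$. Hence
$$\nabla N(\zeta)=\Big[\sum_{j\in J}\tau\phi'\Big(\frac{\tau v_j}A\Big)e_j-\phi'\Big(\frac{|v|^2}{A^2}\Big)v\Big]-a\phi'\Big(\frac{z\cdot v}A\Big)z+O\Big(\frac{|u|^2}{k^2}+\frac{\Delta^2}k\Big),\tag{9}$$
where the error term is absent if there are no copies. The bracket vanishes at $u=b=0$. All arguments of $\phi'$ are $O(1/k)$, and $|v|^2=\ell\tau^2+2\tau u\cdot\mathbf 1_J+|u|^2$. The mean value theorem gives
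$$k^2|\nabla N(\zeta)|\le C\big(|\lambda|+|a|+\sqrt k\Delta+|b|/\sqrt k\big).\tag{10}$$

Next put $\hat N=\zeta\cdot\nabla N(\zeta)-N(\zeta)$. This is $N(\zeta)$ with $\phi$ replaced by $\hat\phi(t)=t\phi'(t)-\phi(t)=t^3/3+O(t^5)$. For $u=0$, the teacher neurons in $J$ and the averaging neuron contribute
$$\ell\hat\phi(\tau^2/A)-A\hat\phi(\ell\tau^2/A^2)=(1+o(1))\frac b{12\ell^3}.$$
A non-zero $u$ changes this by $O(k^{-3}(|u\cdot\mathbf 1_J|+|u|^2))$. The remaining terms are $O(k^{-3}(|a|+|u|^3)+k^{-3/2}\Delta^3)$. Thus
$$\hat N=(1+o(1))\frac b{12\ell^3}+O\big(k^{-3}(|a|+\sqrt k|\lambda|+\sqrt k\Delta)\big).\tag{11}$$
By (3) and (4),
$$\dot{\tilde b}=-\frac A\ell\hat N,\qquad\dot v=\big(A^2H(\zeta)+\zeta\zeta^\top\big)\big(\lambda+\nabla N(\zeta)\big)-\hat N\zeta,\tag{12}$$
and the matrix in (12) is $A^2(I+O(1/k))$.

Each copy follows the flow of Lemma A.1 with $K=\phi$, which contracts near its minimum, up to a perturbation of size
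$$C\Big(|\lambda|+\Delta_j^2+\sum_{j'\ne j}(z_j\cdot z_{j'})^2+\sqrt k(z_j\cdot\zeta)^2+|a|(z_j\cdot z)^2\Big).$$
Here $j'$ runs over the other copies. These perturbations sum to at most $C(k|\lambda|+|a|/k)+o(1)\Delta$.

Put $S_1=k^2|\lambda|$, $S_2=k\Delta$ and $S_3=|\tilde b|$. Differentiating the definition of $\lambda$ and using (10)–(12), we obtain
$$\begin{aligned}
k^{-2}\dot S_1&\le-cS_1+C\iota+Ck^{-1/2}(S_2+S_3),\\
\dot S_2&\le-cS_2+C\iota+CS_1,\\
k^3\dot S_3&\le-cS_3+C\iota+Ck^{-1/2}(S_1+S_2).
\end{aligned}$$
The first claim follows with $S=\max(S_1,\frac c{4C}S_2,S_3)$.

Without an extra neuron, $S$ decays exponentially, so the flow stays in (8). The first inequality then gives $S_1\le Ce^{-ck^2t}+Ck^{-1/2}e^{-ct/k^3}$, which proves the integral bound. ∎

*Proof of Proposition 4.1.* For fixed $k$ and no extra neuron, $S$ is locally comparable to the distance from $\mathrm{CA}(J)$. So this point is exponentially stable, and the linearization of the gradient flow has only negative eigenvalues. ∎

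## C Escape Orbits

### C.1 Convergence

We assume provisionally that
$$0<a\le2,\qquad|z^\perp|\le x/\sqrt k,\qquad S\le k^{1/4}.\tag{13}$$
These bounds hold near $-\infty$, and they keep the orbit in (8). Write
$$R(z)=\phi(\tau x)-a\phi(q)+E_0,\qquad\nabla R(z)=\tau\phi'(\tau x)e_j-a\phi'(q)z+E_1 .$$
Inspecting (2) gives
$$|E_0|\le C(|\lambda|+|z^\perp|^3+\Delta^2+k|z\cdot\zeta|^3),\qquad|E_1|\le C(|\lambda|+|z^\perp|^2+\Delta^2+\sqrt k|z\cdot\zeta|^2).$$
Since $|z\cdot\zeta|\le C(x+|u|)/k$, it follows that
$$|E_0|\le C(x^3+a+S)/k,\qquad|E_1|\le C(x^2+a+S)/k.$$
In particular $\iota\le C(a+x^3+S/k)$. Lemma B.1 then gives $S(t)\le C\sup_{t'\le t}(a+x^3)$.

*Departure.* Suppose also that $\dot x>0$, $|q-\rho^2|\le\rho^2/2$ and $x\le x_0$, where $x_0$ is a small constant independent of $k$. Then
$$\dot a\le-ca+Cx^3+Ck^{-1}\sup_{t'\le t}a,$$
so $a+S\le Cx^3$. Now (4) gives $\dot x\asymp ax^2$ and $|\dot q|\le C\dot x$. The positive ratio $a/x^3$ has derivative at least $c-Ca/x^3$ on a half-line, so $a\asymp x^3$. Finally,
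$$\frac d{dt}|z^\perp|\le\big(-a^2(1-q)\phi'(q)+C|\dot q|\big)|z^\perp|+Cax^2/k,\tag{14}$$
which gives $|z^\perp|\le Cx/k$. All provisional bounds are improved. They therefore hold until $x=x_0$, and we take this to be time $0$.

*Arrival.* While (13) holds, $S\le C$ and $E_0,E_1=O(1/k)$. Consider any sequence of escape orbits with $k\to\infty$. Along a subsequence, $(a,x,p)$ converges locally uniformly to a solution as in Lemma A.2. This solution has $a^2<5/2$, and it tends to $(1,\tau,0)$ by Lemma A.1. Together with (14), this keeps (13) valid on bounded intervals.

Hence the extra neuron enters a small fixed neighborhood of $(1,\tau e_j)$ within a time independent of $k$. There the unperturbed flow contracts, so the distance to this point is at most $Ce^{-ct}+C/k$. The coefficient in (14) is also negative there. So (13) holds for all time, and
$$a\asymp x^3,\qquad S+\iota+|b|\le Cx^3,\qquad|z^\perp|\le Cx/k,\qquad c\le q\le1-c.\tag{15}$$
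Moreover $\dot x\asymp x^5$ for $t\le0$, and $x\ge c$ for $t\ge0$.

At time $C\log k$, count the extra neuron as a copy. Relative to $\mathrm{CA}(J\setminus\{j\})$ we then have $S=O(1)$. Lemma B.1 gives convergence and bounds the remaining integral of $|\lambda|^2$ by $Ck^{-2}$. By (15), earlier times contribute $O(k^{-4}\log k)$. This proves Proposition 4.3 except for the claim about the span.

### C.2 Proof of Proposition 4.4(i)

For a solution of (6), put
$$\mathcal E=\beta^2+\sum_i\frac{\eta_i^2}{1-q_i},\qquad Q=\phi(\hat\rho^2)\beta^2+\hat\lambda^2+\sum_{i,i'}\phi'(z_i\cdot z_{i'})a_ia_{i'}\eta_i\eta_{i'} .$$
Then
$$\tfrac12\dot{\mathcal E}=\beta\lambda\cdot\xi-Q+O\Big(\sum_i|\dot q_i|\eta_i^2\Big).$$

Let $\eta_0$ belong to the averaging neuron, and let $V=(a_i\eta_i)$ collect the others. The matrix $\phi'(z_i\cdot z_{i'})$ is positive semidefinite. Its diagonal entry for the averaging neuron is $O(k^{-2})$, and its restriction to the others is at least $cI$. Hence
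$$|V|\le C(\sqrt Q+|\eta_0|),\qquad A|\eta_0|\le C\sqrt Q+\sqrt k|V|.$$
It follows that $Q\ge c(\beta^2+\hat\lambda^2+\eta_0^2+|V|^2)$.

By Young's inequality, each term $|\dot q_i|\eta_i^2$ can be absorbed into $Q$ at the cost of $C\dot q_i^2\eta_i^2$. The only exception is the extra neuron for $t\le0$, where $\int|\dot q|\le C$. Also $\int\sum_i\dot q_i^2\le C$, because the loss drops by a bounded amount along the orbit. Gronwall's inequality gives
$$\mathcal E(t)+\int_{-\infty}^tQ\le C\int_{-\infty}^t(\lambda\cdot\xi)^2 .\tag{16}$$
By Cauchy–Schwarz, $|\xi(t)-\xi_-|\le Ck^{-2}\sup_{t'\le t}|\xi|$, which proves the stated bound. As $t\to+\infty$, $\lambda$ decays exponentially and the $(\beta,\eta)$ system is stable. This gives the stated limits.

Finally, let $\hat\omega$ be orthogonal to the teacher and to $\omega$. The actual components $z_i\cdot\hat\omega$ of the orbit solve the last equation of (6) with $\beta=0$, and they vanish at $-\infty$. The same computation gives $\mathcal E\equiv0$. This completes the proof of Proposition 4.3. ∎

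### C.3 Proof of Proposition 4.4(ii)

Take any sequence of instances with $k\to\infty$. Pass to a subsequence along which $\hat\rho$ converges and $(a,x,p)$ converges as in C.1. It suffices to show that the normalized integral tends to that of Lemma A.2.

*The perturbation $\lambda_D$.* Let $v_D=-\lambda_D-ay$ be the perturbation of $v\cdot D$. Linearize (4) and (9), and use $z\cdot v=\tau x-aq+o(1)$. This gives
$$\begin{aligned}
\dot v_D&=(1+o(1))k^2\lambda_D+\big(\tfrac18+o(1)\big)v_D-\big(\tfrac12(\tau x-aq)^2+o(1)\big)ay,\\
\dot y&=-\Big(a^2(1-q)\phi'(q)+\frac{(2-q)\dot q}{2(1-q)^2}\Big)y+O\big(a|\lambda_D|+ax|y|/k\big).
\end{aligned}$$
The ratio $\varpi=\lambda_D/y$ vanishes at $-\infty$. While $|\varpi|\le1$, it obeys $\dot\varpi=-(1+o(1))k^2\varpi+O(x^3)$. So $|\varpi|\le Cx^3/k^2$ for all time, and $y$ never vanishes.

Normalize $y(0)=p(0)$. The second equation gives $y\le Cx^{-1/2}$ for $t\le0$ and $y\le Ce^{-ct}$ for $t\ge0$. It also shows that $y$ has the same limit as $p$. Hence $v_D\to-P$, and the first equation gives $k^2\lambda_D\to\Lambda_2$ weakly on bounded intervals.

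*The forcing $\lambda\cdot\xi$.* By (10), (12) and (15),
$$\frac d{dt}(\lambda\cdot\mathbf 1)=-A^2\lambda\cdot\mathbf 1-A^2\mathbf 1\cdot\nabla N(\zeta)-\dot X+o(1)x^3 .$$
Expand (9) with $\phi'(t)=t^2/2+O(t^4)$ and $u=-az-\lambda$:
$$\begin{aligned}
2A^2\mathbf 1\cdot\nabla N(\zeta)&=-3\tau^4u\cdot\mathbf 1+\tau^3\Big(\sum_{j'\le k}u_{j'}^2-2|u|^2\Big)+2\tau^5b-ax(\tau x-aq)^2+o(1)x^3\\
&=2g_1X+2\tau^5b+o(1)x^3 .
\end{aligned}$$
Since $|b|\le Cx^3$ and $\dot b=R(\zeta)=o(1)$, we have $b\to0$ locally uniformly. Therefore $k^2\lambda\cdot\mathbf 1$ is $O(x^3)$ and tends weakly to $\Lambda_1$. By part (i), the same holds for $k^2\lambda\cdot\xi$.

*The response $\beta$.* By (16), $k^4(\mathcal E(t)+\int_{-\infty}^tQ)$ is at most $Cx$ for $t\le0$ and at most $C(1+t)$ for $t\ge0$. So $k^2\beta$ is locally bounded in the Sobolev space $H^1$. Dividing the equation for $\eta_0$ by $A$ shows that $k^2\hat\lambda\to0$ weakly. Thus $k^2\beta$ converges locally uniformly to the function $\beta$ of Lemma A.2, with $\phi_0=\lim\phi(\hat\rho^2)\le\phi(1/2)$.

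These bounds, together with $|k^2\lambda_D|\le Cx^3y$ and Cauchy–Schwarz, make both tails of $k^4\int\beta\lambda_D$ uniformly small. This integral therefore converges to the negative integral of Lemma A.2. ∎

## D Proof of Theorem 5.1

### D.1 Symmetries and the Induction Hypothesis

Now $n$ and $k$ are fixed, and $\epsilon=d^{-1/2}\to0$. Constants may depend on $k$ and on the random data.

The flow stays in the span of the teacher and the initial vectors. Gram–Schmidt gives an orthonormal basis $e_1,\dots,e_k,\omega_1,\dots,\omega_n$ of this span. Let $\theta^0$ be the point at which each neuron $l$ equals $(0,\rho_l\omega_l)$. Given the scales, $(\theta(0)-\theta^0)/\epsilon$ converges in law. The limiting outgoing weights and teacher coordinates are independent non-degenerate Gaussians.

By Skorokhod's representation we may assume almost sure convergence. It then suffices to show that every sequence $\epsilon\to0$ has a subsequence along which the conclusions hold. We pass to subsequences freely.

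We use two kinds of symmetry.

- The map $\Sigma_l$ reflects $\omega_l$ and flips the sign of neuron $l$. Its odd coordinates $o_l$ are $a_l$, the part $\xi_l$ of $z_l$ orthogonal to $\omega_l$, and $z_{l'}\cdot\omega_l$ for $l'\ne l$.
- A *pair* is a vector $D=e_{j'}-e_{j''}$ with $j'\ne j''$. The transposition of $j'$ and $j''$ has odd coordinates $y_l=z_l\cdot D$.

In both cases the odd coordinates obey $\dot o=M(\theta)o$. Here $M$ is smooth and equals the linearized flow on the fixed subspace. So when trajectories converge to a symmetric one, their odd coordinates, normalized to be bounded at one time, converge to a solution of the linearized flow.

Put $m_l=\epsilon^{\kappa_l}$. At stage $i=1$ put $\varsigma=0$, and at stages $i\ge2$ put $\varsigma=m_2^{1+\vartheta_k}$. Let $h_l=\epsilon+m_l\varsigma$, so that $h_l=o(m_l)$. We prove the following by induction, up to the symmetries $\Sigma_l$.

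**$(P_i)$** *There are a set $J$ of size $k-i+1$ and times $t_i$ with $\theta(t_i)\to\theta^i$. At $\theta^i$, neurons $1,\dots,i$ form $\mathrm{CA}(J)$ with neuron $1$ averaging, and each neuron $l>i$ equals $(0,\rho_l\omega_l)$. At time $t_i$:*

*(a) For $l>i$, $o_l/m_l$ converges, and only the entry $\xi_l$ of the limit is non-zero. This entry is orthogonal to $\omega_{i+1},\dots,\omega_n$. Its teacher part is a positive multiple of a vector within $C_0(i-1)k^{-3/2}$ of $\mathbf 1$, where $C_0$ does not depend on $k$.*

*(b) For every pair in $J$, $y_l/h_l$ has a non-zero limit when $l>i$, and $y_l=O(\epsilon+\varsigma)$ when $l\le i$.*

For large $k$, the teacher coordinates of the limit in (a) are all positive.

### D.2 The Averaging Neuron

The linearized flow at $\theta^0$ acts on $(a_l,z_l\cdot\mathbf 1/\sqrt k)$ by
$$\begin{pmatrix}-\psi(\rho_l^2)&\sqrt{k/2}\\(1-\rho_l^2)\sqrt{k/2}&0\end{pmatrix}$$
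and vanishes on all other coordinates. Its positive eigenvalues are $\mu_1>\dots>\mu_n$. Almost surely the limiting initial displacement has a non-zero component on each corresponding eigenvector. Using $\Sigma_1$, we take the first component to be positive.

Let $T=\mu_1^{-1}\log(1/\epsilon)$. Variation of constants gives $|\theta(t)-\theta^0|\le C\epsilon e^{\mu_1t}$ for $t\le T-C$. It also shows that $\theta(T+\cdot)$ converges to the unstable branch with rate $\mu_1$. On this branch only neuron $1$ moves, within the span of $\mathbf 1$ and $\omega_1$. There the teacher acts as the single neuron $(k,\tau\mathbf 1/k)$. By Lemma A.1 the branch converges exponentially to $\mathrm{CA}([k])$. Up to a time shift, it depends on the random data only through $\rho_1$.

The deviation of $M(\theta)$ from $M(\theta^0)$ is bounded by $Ce^{\mu_1(t-T)}$, and $\epsilon e^{\mu_lT}=m_l$. So for $l\ge2$, $o_l(T+\cdot)/m_l$ converges to a non-zero multiple of a particular solution of (6) with $\hat\rho=\rho_l$. This is the solution asymptotic at $-\infty$ to $e^{\mu_lt}$ times the unstable eigenvector with $\xi=\mathbf 1$. As $t\to+\infty$, its $(\beta,\eta)$ part vanishes and the teacher part of $\xi$ tends to a vector $\Xi(\hat\rho)\mathbf 1$.

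On both half-lines this solution satisfies a Volterra equation with an exponentially decaying perturbation. Hence $\Xi$ is analytic on $(0,1)$ and continuous on $(0,1]$. At $\hat\rho=1$ the vector $\xi$ is constant, so $\Xi(1)=1$. Thus $\Xi$ has at most countably many zeros, and almost surely $\Xi(\rho_l)\ne0$ for all $l\ge2$. We use $\Sigma_l$ to make the limiting multiple of $\mathbf 1$ positive.

For a pair, $M(\theta^0)=0$. So all $y_l$ remain $O(\epsilon)$ up to time $T+O(1)$. For $l\ge2$ we have $|\dot y_l|\le C|a_l|\epsilon$, so $y_l$ changes by $o(\epsilon)$. Its initial value divided by $\epsilon$ has a non-zero limit almost surely. The linearized component $y_1$ stays bounded as $t\to+\infty$ by Proposition 4.1. Taking $t_1-T\to\infty$ slowly enough proves $(P_1)$.

### D.3 The Plateau

Assume $(P_i)$ with $i<n$. We drop the index $i+1$ from $a,z,q,Z,Y,y,m,h$. By (a) and (b), $\bar Z/m$ has a positive limit and $Y/h$ has a limit with distinct entries. Let $j$ index the largest entry, and put $J'=J\setminus\{j\}$ and $\vartheta=\vartheta_\ell$. We first analyze the equation that $Z$ will satisfy after a change of time. Below, $Z^{\circ2}$ is the entrywise square.

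**Lemma D.1.** *Let $Z'=Z^{\circ2}-\bar Z^2\mathbf 1_J+O(|Z|^2|Y|)$, with initial data as above. For small $\delta$ and $\epsilon$, the following hold until $|Z|=\delta$.*

*(i) $|Z|\asymp m+|Y|$ and $R_J\asymp|Z||Y|^2$. Moreover $|Y|'\asymp|Z||Y|$, except on an interval of length $O(1/m)$ on which $|Y|\asymp m$.*

*(ii) $Z/Z_j=e_j-\alpha_\ell\mathbf 1_{J'}+O((m/|Z|)^c+|Z|)$.*

*(iii) If a pair in $J'$ satisfies $y'=(Z_{j'}+Z_{j''}+O(|Z|^2))y$, then $|y|\asymp|Y|(m/|Z|)^{1+\vartheta}$.*

*Proof.* Put $\Psi(Z)=\sum_{j'}Z_{j'}^3-\ell\bar Z^3=3\bar Z|Y|^2+\sum_{j'}Y_{j'}^3$. Then $R_J=\tau^3\Psi/6+O(|Z|^3|Y|^2)$.

Fix a small $\delta_1$. While $|Y|\le\delta_1m$,
$$Y'=2\bar ZY+O(|Y|^2+m^2|Y|),\qquad\bar Z'=O(|Y|^2+m^2|Y|).$$
This phase lasts $O(m^{-1}\log(1/\epsilon))$. During it, $\bar Z/m$ and $Y/|Y|$ change by $O(\delta_1)+o(1)$. So the entries stay distinct and ordered, and $\Psi\asymp m|Y|^2$.

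Afterwards, with time multiplied by $m$, $Z/m$ converges to a solution of the unperturbed equation $Z'=\nabla\Psi/3$. This solution has $\Psi>0$ and distinct entries, and $\bar Z$ is positive and increasing. Its direction follows gradient ascent of $\Psi$ on the sphere. So it blows up, and by the Łojasiewicz theorem its direction converges to a solution of
$$Z^{\circ2}-\bar Z^2\mathbf 1_J=\nu Z,\qquad\nu>0 .$$
The entries of the limit take two values $Z_+\ge\nu$ and $Z_-\le0$. Both occur, because $\Psi>0$.

Differences of entries obey $y'=(Z_{j'}+Z_{j''})y$, so their order is preserved. If two entries of the direction tended to $Z_+$, their difference would grow at the relative rate $2Z_+-\nu>0$, which is impossible. The limit is therefore proportional to $e_j-\alpha\mathbf 1_{J'}$. In this normalization $\nu=1-\alpha$ and $\bar Z=\sqrt\alpha$, so $\alpha=\alpha_\ell$.

The Jacobian at this vector has the radial eigenvalue $2\nu$. Its other eigenvalues are $-2\alpha$ and $-2\sqrt\alpha$. Hence the direction is a hyperbolic sink. The perturbed solution enters a small neighborhood of it while $|Z|\asymp m$. From then on, in the time $\log|Z|$, the perturbation of the direction is $O(|Z|)$. This proves (i) and (ii).

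In this last phase $d\log|y|/d\log Z_j=-\vartheta+O((m/|Z|)^c+|Z|)$, and the error is integrable. In the earlier phases $|y|\asymp|Y|$. This proves (iii). ∎

*Local equations.* Let $F$ collect the weight-space deviation of neurons $1,\dots,i$ from $\mathrm{CA}(J)$ and the weights $a_l$ for $l>i$. Let $\mathbf e_l$ be the coordinate vector of $a_l$. Let $F_l$ be the $\Sigma_l$-odd part of $F$, and let $\tilde o_l$ be the rest of $o_l$. For a pair $D$ in $J$, let $F_D$ be the odd part of $F$, and put $\Gamma=\sum_{l>i}|a_ly_l|$.

The Hessian $\mathcal H$ of $\frac\pi4L$ in the variables $F$ at $\theta^i$ is positive definite. Indeed, it splits under the maps $\Sigma_l$. Proposition 4.1 covers the even part. Each odd part is the form $Q$ of C.2, which is positive definite because the vectors of $\mathrm{CA}(J)$ are orthogonal and non-zero.

Within distance $O(\delta)$ of $\theta^i$ we have, for $l>i$,
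$$\dot F=-\mathcal HF+\sum_{l'>i}R_J(z_{l'})\mathbf e_{l'}+O(\delta|F|),\qquad\dot z_l=a_lH(z_l)\big(\nabla R_J(z_l)+O(|F|)\big),\tag{17}$$
$$\tfrac d{dt}|F_l|\le-c|F_l|+C\big(|F||\tilde o_l|+|R_J(z_l)|\big),\qquad\tfrac d{dt}|F_D|\le-c|F_D|+C\Gamma,\tag{18}$$
$$|\dot{\tilde o}_l|\le C|F_l|\big(|F|+|\nabla R_J(z_l)|\big)+C|\tilde o_l||F|\big(|F|+\max_{l'>i}|\nabla R_J(z_{l'})|\big),\tag{19}$$
$$\dot y_l=a_l(1-q_l)\Big[\tfrac{\tau^3}2\,z_l\cdot(e_{j'}+e_{j''})\,y_l+O\big((|Z_l|^3+|F|)|y_l|+|F_D|+\Gamma\big)\Big].\tag{20}$$
Here (17) holds because $R=R_J$ at $F=0$. For (18), take odd parts of (17). The remainder vanishes at $F=0$, and its odd part vanishes with the odd coordinates. Also, neuron $l$ acts on the others only through terms containing $a_l$. Equations (19) and (20) are the components of (4) along $\xi_l$, $\omega_l$ and $D$.

*Relaxation.* Consider the interval $[t_i,t_i+\log^2\epsilon]$, and write $e(t)$ for terms $o(1)e^{-c(t-t_i)}$. As long as $|\tilde o_l|\le Cm_l$ and $|Y_l|\le Ch_l$, equations (5), (17) and (18) give
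$$|F|\le e(t)+Cmh^2,\qquad|F_l|\le m_l(e(t)+Ch^2),\qquad|F_D|\le C(\epsilon+\varsigma)e^{-c(t-t_i)}+Cmh^3 .$$
In particular $\int|F_l|=o(m_l)$. By (19), $\tilde o_l$ changes by $o(m_l)$. By (20), $y_l$ changes by $o(m_l(\epsilon+\varsigma))=o(h_l)$. So the assumed bounds persist, and the limits in (a) and (b) are unchanged.

At the end of the interval, the exponential terms are smaller than any power of $\epsilon$. Moreover $R_J(z)\asymp mh^2$ dominates the other $R_J(z_l)$. Hence $F=R_J(z)(\mathcal H^{-1}\mathbf e_{i+1}+o(1))$.

*Escape.* We claim that from then until $|Z|=\delta$, for all $l>i+1$ and all pairs in $J'$,
$$a\asymp|F|\asymp|Z||Y|^2,\qquad|Y_l|\le C|Y|,\qquad|\tilde o_l|\le Cm_l,\qquad|F_D|+\Gamma\le C|F||y| .\tag{21}$$
These bounds hold at the start. We assume them with large constants and recover them with fixed ones, for small $\delta$ and $\epsilon$.

We use the following comparison. If $\dot g\le-cg+G$ and $|\dot G|\le cG/2$, then $g/G$ stays below the larger of its initial value and $2/c$.

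In the time $\int\frac{\tau^3}2a(1-q)\,dt$, equations (17) and (20) give the hypotheses of Lemma D.1. By part (i) of that lemma, time integrals can be evaluated up to constants with
$$dt=\frac{d|Y|}{|Z|^2|Y|^3},\qquad|Z|\asymp m+|Y|.$$
The time needed to reach $|Z|=\delta$ is thus of order $(mh)^{-2}$, and
$$\int^t|F||Z||Y|\le C|Y(t)|,\qquad\int|Y|^2\le Cm^{-2}\log\frac1\epsilon,\qquad\int^t|F||Y|^2|y|\le C|Y(t)||y(t)| .\tag{22}$$

The logarithms of $R_J(z)$, $|Y|$ and $|y|$ have time derivatives $O(\delta)$. Also $|R_J(z_l)|\le Cm_l|Y|^2=o(R_J(z))$. The comparison applied to (17) gives
$$F=R_J(z)\big(\mathcal H^{-1}\mathbf e_{i+1}+O(\delta)\big),$$
which recovers the first bound in (21).

Every $z_l$ with $l>i$ has speed at most $C|F||Z||Y|$. It therefore moves by $O(|Y|)$. This recovers the second bound and keeps the trajectory within $O(\delta)$ of $\theta^i$.

For $l>i+1$, (18) gives $|F_l|\le Cm_l|Y|^2$. Then (19) gives $|\dot{\tilde o}_l|\le Cm_l(|F||Z||Y|+m_l^2|Y|^2)$. Since $m_l/m$ is a positive power of $\epsilon$, (22) yields
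$$|F_l(t)|+|\tilde o_l(t)-\tilde o_l(t_i)|\le m_l\big(C|Y|+o(1)\big).\tag{23}$$
This recovers the third bound. The same estimates show that $z_l$ moves by $o(1)$.

Finally, (20) gives $|\dot y_l|\le Cm_l|Y|^2\big((m_l+|F|)|y_l|+|F||y|\big)$. By (22) and Gronwall's inequality,
$$|y_l(t)-y_l(t_i)|\le o(h_l)+Cm_l|Y||y|\le o(h_l)+Cm_l\,m^{1+\vartheta}|Z|^{1-\vartheta}.\tag{24}$$
Lemma D.1 gives $|Z||y|\ge cmh$. Hence $m_l|y_l|=o(|Z||y|)$, and so $|a_ly_l|=o(|F||y|)$. Now (18) recovers the last bound in (21).

### D.4 The Next Copy

Let $t^*$ be the time at which $|Z|=\delta$. Along a subsequence, $\theta(t^*+\cdot)$ converges locally uniformly to a solution on $\mathbb R$. By (23), the neurons $l>i+1$ are dormant in this solution. By (21) and Lemma D.1(iii), it is invariant under permutations of $J'$.

Write $x=Z_j$. As $t\to-\infty$, the limit satisfies $a\asymp|F|\asymp x^3$, $\dot x\asymp x^5$ and $z\to\rho_{i+1}\omega_{i+1}$. By (17), the components of $z$ orthogonal to $\omega_{i+1}$ and to the teacher vectors in $J$ are $O(x^2)$. Lemma D.1(ii) then gives
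$$\limsup_{t\to-\infty}|z^\perp|/x\le\alpha_\ell\sqrt\ell<1/k .$$
So neurons $1,\dots,i+1$ follow an escape orbit. By Proposition 4.3 they converge to $\mathrm{CA}(J')$. We choose $t_{i+1}-t^*\to\infty$ slowly enough and verify (a) and (b).

*Property (a).* By (23), $o_l/m_l$ converges to a solution of (6) whose limit at $-\infty$ is the one in $(P_i)$. The components $z_{l'}\cdot\omega_l$ of other dormant neurons are constant in the linearized flow, so they remain zero. Proposition 4.4(i) gives (a) at stage $i+1$.

*Property (b).* Fix a pair in $J'$ and put $\varsigma'=m^{1+\vartheta}$. At time $t^*$ all odd coordinates of this pair are $O(\varsigma'+h)$. The same holds on bounded intervals around $t^*$. For neurons $1,\dots,i+1$ the linearized solution stays bounded as $t\to+\infty$, by Proposition 4.1. So their coordinates are still $O(\varsigma'+h)$ at time $t_{i+1}$.

For $l>i+1$ we have $a_l=O(m_l)$ on bounded intervals around $t^*$, and $m_lh=o(h_l)$. Together with (24), this shows that $y_l$ has changed since time $t_i$ by $o(h_l)+O(m_l\varsigma')$.

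If $i\ge2$, then $m=o(m_2)$ and $\vartheta>\vartheta_k$, so $\varsigma'=o(\varsigma)$. The change is $o(h_l)$, and (b) persists.

If $i=1$, then $\varsigma'$ is the value of $\varsigma$ at stage $2$. Since the law of the scales is atomless, almost surely $\kappa_l+(1+\vartheta_k)\kappa_2\ne1$. This leaves two cases for each $l\ge3$.

- If $m_l\varsigma'=o(\epsilon)$, the change in $y_l$ is again negligible.
- If $\epsilon=o(m_l\varsigma')$, divide the odd coordinates of the pair by $\varsigma'$. They converge to a solution of the linearized flow in which the dormant neurons have zero components. As $t\to-\infty$, this solution has $|y|\asymp x^{-\vartheta}$ and $|F_D|=O(x^3|y|)$. On bounded intervals around $t^*$, (4) gives $\dot y_l=a_l(1-\rho_l^2)(\lambda\cdot D+o(\varsigma'))$. Earlier times are controlled by (24). Hence $y_l(t_2)/(m_l\varsigma')$ converges to a non-zero multiple of $\int_{\mathbb R}\beta\lambda_D\,dt$, which is non-zero by Proposition 4.4(ii).

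This proves $(P_{i+1})$.

The statements $(P_i)$ give part (ii) of the theorem. By $(P_n)$ and Proposition 4.1, for small $\epsilon$ the flow enters the basin of attraction of an $(n-1)$-C-$1$-A point. This gives part (i). Finally, $T_1=T+O(1)$, and $T_{i+1}=t^*+O(1)$ at stage $i$. Therefore
$$T_{i+1}-T_i\asymp(mh)^{-2}=d^{s_{i+1}+o(1)},$$
which gives part (iii). ∎
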